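# Six Code Trees, or Three Codewords per Symbol, Approach the Entropy of Every Finite Memoryless Source

Claude

*Autonomous unpublished manuscript*

**Abstract.** Binary fixed-to-variable length codes have worst-case redundancy 1 with one code tree, and AIFV codes reduce it to 1/2 with two. For AIFV-$m$ codes, Hu, Yamamoto and Honda proved the lower bound $1/m$, which suggests that vanishing redundancy needs ever more code trees. We show that it does not when an arbitrary finite-state machine may switch among the trees. For every memoryless source with a finite alphabet, we construct six fixed code trees that yield codes with arbitrarily small redundancy and bounded decoding delay. As in AIFV codes, the tree is selected from past symbols only. If the selection may also depend on the current symbol, the only limit is on the number $m$ of codewords per symbol. In that model we determine the worst-case redundancy for every $m$: it is $1$ for $m=1$, $1/2$ for $m=2$, and $0$ for $m\ge3$. Our codes with three codewords per symbol are decoded in rounds of finite expected length, and a fourth codeword makes the delay bounded. The trees and codewords depend only on the source, whereas the number of states and the delay grow as the redundancy tends to zero.

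## I. Introduction

A fixed-to-variable length (FV) code replaces each source symbol by a binary word read from a code tree. With a single tree, McMillan's theorem [2] implies that no uniquely decodable code beats the Huffman code [1], whose redundancy can be arbitrarily close to one bit. Almost instantaneous FV (AIFV) codes [3] avoid this limit by switching between two trees.

Hu, Yamamoto and Honda [4] asked how much each further tree is worth. They proved that binary AIFV codes have worst-case redundancy $1/2$, and they introduced AIFV-$m$ codes, which have $m$ trees. They showed that the worst-case redundancy of these codes is at least $1/m$, with equality for $m\le4$, and conjectured equality in general. Equality also holds for $m=5$ [5], but a counterexample has been reported for $m=12$ [6].

Broader classes of codes have been studied since. They include $k$-bit delay decodable codes [7], $N$-bit-delay AIFV codes [8], and asymmetric encoding-decoding schemes [10]. Merhav [12] gave Kraft inequalities for general finite-state encoders. In these models, each encoder state has its own tree. Hashimoto and Iwata [9] use symmetries to share trees among states, but their bound on the number of trees still grows with the allowed delay.

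The number $m$ in [4] therefore counts two resources at once: the trees from which codewords are read, and the states of the rule that selects a tree. The lower bound $1/m$ comes from loops in the state graph, so it concerns the second resource. This leaves open the question raised by McMillan's theorem: **how many code trees are needed to approach the entropy?** To our knowledge, no bound independent of the target redundancy was known.

We give two answers for memoryless sources with finite alphabets. Both allow any finite number of states.

First, suppose that the tree is selected before the symbol is read, as in AIFV codes. Then **six trees suffice for every source**, with bounded decoding delay. Five of them are copies of one tree, preceded by prefixes of at most two bits. For binary sources three trees suffice, if unbounded delay is allowed.

Second, suppose that the tree may be selected after the symbol is read. Then **the worst-case redundancy with $m$ trees is exactly $1,\ 1/2,\ 0,\ 0,\dots$ for $m=1,2,3,4,\dots$** In particular, the value $1/2$ of [4] is optimal for two trees however many states are used, and a third tree removes the redundancy altogether.

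These results concern the number of trees, not the total memory. For redundancy $\varepsilon$, our encoders have up to $2^{O(\varepsilon^{-2})}$ states.

The main step of the proofs is to give each symbol a few words such that a suitable random choice among them turns the source into exactly fair bits, at exactly the entropy rate. A random coding argument then makes the choice deterministic and decodable.

Several ingredients have precedents. Random choice among codewords underlies homophonic substitution [13] and bits-back coding [15]. In perfect homophonic substitution the codewords form one prefix code, so finitely many suffice only for dyadic rational probabilities. Our words may coincide or be prefixes of each other, as in Elias's extraction of fair bits [14]. Our random labeling is in the spirit of Hellman's convolutional source encoding [16], and our median tree is the weight-balanced search tree studied by Mehlhorn [17].

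Section II fixes notation. Section III defines the codes and their encoding and decoding procedures. Section IV states the results, Section V proves them, and Section VI concludes.

## II. Preliminaries

### A. Finite-state encoders

The source is memoryless, with a finite alphabet $\mathcal X$ of size at least two, probabilities $p(x)>0$, and entropy $H$. Logarithms are binary, $h$ is the binary entropy function, and $\lambda$ is the empty word. A *code tree* is a map $\mathcal X\to\{0,1\}^*$. An indexed family of words is a *prefix code* if no member equals, or is a prefix of, another member.

An *encoder* has a finite state set $\mathcal Z$ with an initial state. On reading $x$ in state $z$, it emits a word $f(z,x)$ and moves to a state determined by $(z,x)$. Its average code length is
$$L=\limsup_{n\to\infty}\frac1n\,\mathbb E[\text{number of bits emitted for }X_1\cdots X_n],$$
and its redundancy is $L-H$.

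Following Ziv and Lempel [11], we call the encoder *lossless* if, for every $n$, the emitted bit string and the final state determine $x_1\cdots x_n$. Lossless encoders satisfy $L\ge H$; see [11], [12].

The encoder has *bounded delay* if every infinite input has an infinite output and, for some $k$, every input prefix can be decoded from its own output together with the next $k$ output bits. Such an encoder is lossless. Huffman codes and AIFV codes have bounded delay.

### B. Known redundancy bounds

Huffman codes have redundancy less than 1. We also use the following result.

**Theorem 1** ([4, Corollary 1]). *Every source has a binary AIFV code, with two code trees and at most two bits of decoding delay, whose redundancy is at most $1/2$.*

### C. Entropy of a list

A *list* $S$ is a finite family of items with positive masses. We use the same letter for an item and its mass. Let $P(S)$ be the total mass, and put
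$$\mathcal H(S)=\sum_{a\in S}a\log\frac{P(S)}a .$$
The source is a list with $P=1$ and $\mathcal H=H$. We write $S+d$ for $S$ with an added item of mass $d$, and set $S+0=S$.

If $S$ is partitioned into lists $S_i$ and $\sum_i2^{-k_i}\le1$, the chain rule and Gibbs' inequality give
$$\mathcal H(S)\le\sum_i\bigl(\mathcal H(S_i)+k_iP(S_i)\bigr).\tag{1}$$
Cutting an item $a$ into two items $r$ and $a-r$ increases $\mathcal H$ by $a\,h(r/a)$. By concavity,
$$a\,h(r/a)\ge2r\qquad\text{for }0\le r\le a/2.\tag{2}$$

## III. Codes with a Fixed Set of Code Trees

### A. Definition of the codes

**Definition 1.** A lossless encoder is an *$m$-tree code* if there are at most $m$ distinct maps among $f(z,\cdot)$, $z\in\mathcal Z$. It is an *$m$-word code* if, for each $x$, there are at most $m$ distinct words among $f(z,x)$, $z\in\mathcal Z$.

An $m$-tree code selects one of $m$ trees before it reads the symbol. An $m$-word code may select one afterwards. Every AIFV-$m$ code is an $m$-tree code, and every $m$-tree code is an $m$-word code.

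Our codes have two components. The first performs the compression.

**Definition 2 (Balanced scheme).** A *scheme* for a list $S$ is a finitely supported function $\mu(a,w)\ge0$, for $a\in S$ and $w\in\{0,1\}^*$, such that $\sum_w\mu(a,w)=a$. The *words of $a$* are those $w$ with $\mu(a,w)>0$. The *length* of the scheme is
$$\operatorname{len}(\mu)=\sum_{a,w}\mu(a,w)\,|w|.$$
Let $M(u)$ be the total mass on words that begin with $u$. The scheme is *balanced* if $M(u0)=M(u1)$ for every word $u$.

Convex combinations of balanced schemes are balanced. To *place a scheme under $u$* means to prefix all its words with $u$. This adds $|u|P(S)$ to its length.

The second component provides synchronization and carries a short message.

**Definition 3 (Guard code).** A *guard code* is a pair of code trees $(\varphi,\varphi')$ with the following properties. Here $x$ is called *active* if $\varphi'(x)\ne\varphi(x)$.

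- **(G1)** $\varphi$ is a prefix code.
- **(G2)** There are a word $\sigma$, which occurs in some concatenation of $\varphi$-words, and an integer $j\ge0$ with the following property. Whenever $\sigma$ occurs in such a concatenation, the $\varphi$-word containing the last bit of $\sigma$ starts $j$ bits before that bit.
- **(G3)** Some symbol is active. The words $\varphi(x)\varphi(y)$ for $x,y\in\mathcal X$, together with the words $\varphi'(x)\varphi(y)$ for active $x$ and $y\in\mathcal X$, form a prefix code.

The guard code is *prompt* if every symbol is active and every $\varphi(x)$ contains $\sigma$.

### B. Encoding and decoding

Fix a scheme $\mu$ for the source, a guard code, and an integer $n$. Let $N=\lceil nH\rceil$, and let $\ell$ be two more than the largest length of a word of $\mu$. A *labeling* $\omega$ assigns to each string $x^t=x_1\cdots x_t$, $1\le t\le n$, one of the words of $x_t$. The encoder repeats the following round.

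**Procedure 1 (Encoding of a round).**

1. On reading $x_t$, emit $\omega(x^t)$. Stop at the first time $\tau$ at which $\tau=n$ or at least $N$ bits have been emitted. Let $y=\omega(x^1)\cdots\omega(x^\tau)$. Order the strings of length $\tau$ whose labels concatenate to $y$ by nonincreasing probability, breaking ties lexicographically. Let $\nu$ be the rank of $x^\tau$. The *message* is $(\tau,|y|,\nu)$, with each integer $i$ written in a fixed prefix code using $O(\log(i+2))$ bits.
2. Encode the next symbols with $\varphi$ until $\sigma$ has occurred entirely after the first $N+\ell$ bits of the round.
3. Encode further symbols in pairs until the message has been sent. If the first symbol of a pair is active, encode it with $\varphi$ or $\varphi'$ according to the next message bit. Encode all other symbols with $\varphi$.

**Procedure 2 (Decoding of a round).**

1. Find the first occurrence of $\sigma$ after the first $N+\ell$ bits. Use (G2) and (G1) to locate the end of encoding step 2.
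2. Read pairs by (G3) until the message is complete.
3. Recover $y$ and $x^\tau$ from the message and the beginning of the round. Then parse the output of encoding step 2 by (G1).

The encoder needs to remember only a string of at most $n$ symbols, counters of range $O(n)$, and its last $|\sigma|$ output bits. It therefore has $2^{O(n)}$ states. Here and below, implied constants depend on the source, the scheme and the guard code.

**Theorem 2.** *For every labeling, Procedure 1 is lossless. If the guard code is prompt, it has bounded delay, of $O(n)$ bits.*

*Proof.* Encoding step 1 emits fewer than $N+\ell$ bits. Hence the occurrence of $\sigma$ found by the decoder lies in the output of encoding step 2, which is a concatenation of $\varphi$-words. Procedure 2 therefore recovers all the symbols of a completed round, and it recognizes the end of the round at its last bit.

Suppose that two different inputs of the same length give the same output and the same final state. From any state, some continuation completes the current round. Appending it to both inputs gives two different sequences of completed rounds with the same output, which is impossible.

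If the guard code is prompt, step 2 ends within $N+O(1)$ bits of the start of the round, and every pair in step 3 carries a message bit. Since $\nu\le|\mathcal X|^n$, every round has $O(n)$ symbols and $O(n)$ bits. Every round also emits at least one bit. ∎

**Example 1.** Let $\mathcal X=\{a,b\}$ and $p(b)=q\le1/2$. Then $2q\le H\le1$, and
$$\mu(a,\lambda)=1-H,\qquad\mu(a,0)=\tfrac H2,\qquad\mu(a,1)=\tfrac H2-q,\qquad\mu(b,1)=q$$
is a balanced scheme of length $H$. A guard code is given by
$$\varphi(a)=\varphi'(a)=0,\qquad\varphi(b)=10,\qquad\varphi'(b)=11,$$
with $\sigma=00$ and $j=0$. The words in (G3) are $00,\ 010,\ 100,\ 1010,\ 110,\ 1110$.

## IV. Worst-case Redundancy of $m$-Tree Codes and $m$-Word Codes

Let $\rho_m^{\rm tree}$ be the supremum, over all sources, of the infimum of the redundancy of $m$-tree codes. Define $\rho_m^{\rm word}$ in the same way for $m$-word codes. Then $0\le\rho_m^{\rm word}\le\rho_m^{\rm tree}$.

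### A. One and two code trees

With at most two trees, additional states do not improve the worst case.

**Theorem 3.** *We have $\rho_1^{\rm word}=\rho_1^{\rm tree}=1$ and $\rho_2^{\rm word}=\rho_2^{\rm tree}=1/2$. The suprema are approached by binary sources.*

### B. Selection from past symbols

**Theorem 4.** *For every source there are at most six code trees, each assigning distinct words to distinct symbols, with the following property. For every $\varepsilon>0$, some $6$-tree code that uses only these trees has bounded delay and redundancy less than $\varepsilon$. In particular, $\rho_m^{\rm tree}=0$ for $m\ge6$.*

For binary sources, three trees suffice and can be given explicitly.

**Theorem 5.** *For every binary source with $p(a)\ge p(b)$ and every $\varepsilon>0$, there is a $3$-tree code, possibly of unbounded delay, with redundancy less than $\varepsilon$ whose trees map $(a,b)$ to $(\lambda,1)$, $(0,01)$ and $(1,11)$.*

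### C. Selection from past and current symbols

**Theorem 6.** *For every source there are sets $W_x$, $x\in\mathcal X$, of at most three words each, with the following property. For every $\varepsilon>0$, some lossless encoder with $f(z,x)\in W_x$ for all $z$ and $x$ has redundancy less than $\varepsilon$. With one more fixed word in each $W_x$, the encoder can be chosen to have bounded delay.*

Different sets $W_x$ may share words. Theorems 3 and 6 determine $\rho_m^{\rm word}$ for all $m$.

**Corollary 1.**
$$\rho_m^{\rm word}=\begin{cases}1&\text{if }m=1,\\ 1/2&\text{if }m=2,\\ 0&\text{if }m\ge3.\end{cases}$$

## V. Proofs of Theorems 3–6

We begin with the lower bounds.

**Proof of Theorem 3.** Huffman codes and Theorem 1 give the upper bounds. For the lower bounds, take $\mathcal X=\{a,b\}$ with $p(b)=q$. If the encoder never emits $\lambda$ for $a$, then $L\ge1-q$.

A $1$-word code cannot emit $\lambda$ for $a$. Otherwise the $n$ inputs of length $n$ with exactly one $b$ would have the same output, which contradicts losslessness for $n>|\mathcal Z|$. Letting $q\to0$ gives $\rho_1^{\rm word}\ge1$.

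Now consider a $2$-word code in which the words of $a$ lie in $\{\lambda,v\}$, with $v\ne\lambda$. Among the first $n$ steps, let $B$ count the symbols $b$, and let $J$ count the symbols $a$ encoded by $v$. Given $(J,B)$, there are at most $2^B\binom{J+B}{B}$ possible outputs. Put $F(s,t)=(s+t)\,h\bigl(t/(s+t)\bigr)$. Losslessness gives
$$n\,h(q)\le\log|\mathcal Z|+2\log(n+1)+\mathbb E\bigl[B+F(J,B)\bigr].$$
The function $F$ is concave, homogeneous of degree one, and nondecreasing in $s$. Also $\mathbb EB=nq$ and $\mathbb EJ\le n(L+o(1))$. Letting $n\to\infty$, we obtain
$$h(q)\le q+F(L,q)\le q+q\log\frac{e(L+q)}q .$$
Since $h(q)\ge q\log(1/q)+q(1-q)\log e$, it follows that
$$L\ge\tfrac12e^{-q}-q .$$
Letting $q\to0$ gives $\rho_2^{\rm word}\ge1/2$. ∎

The next two lemmas reduce the remaining theorems to the construction of a guard code and a balanced scheme of length exactly $H$.

**Lemma 1.** *Let $\mu$ be a balanced scheme for the source, and let $(X_i,W_i)$ be independent pairs with law $\mu$. Then $\Pr[W_1\cdots W_t=y]\le2^{-|y|}$ for all $t$ and $y$.*

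*Proof.* Let $R$ be an independent infinite sequence of fair bits. For a word $u$ and a bit $c$,
$$\Pr[W_1R\text{ begins with }uc]=M(uc)+\sum_{w\text{ prefix of }u}\Pr[W_1=w]\,2^{|w|-|u|-1}.$$
This does not depend on $c$, so $W_1R$ is again a sequence of fair bits. By induction, so is $W_1\cdots W_tR$. If $W_1\cdots W_t=y$, this sequence begins with $y$. ∎

**Lemma 2.** *If $\mu$ is balanced and $\operatorname{len}(\mu)=H$, then for some labeling Procedure 1 has $L\le H+O(n^{-1/2})$.*

*Proof.* Choose the labels independently, with $\Pr[\omega(x^t)=w]=\mu(x_t,w)/p(x_t)$. Let $X^n$ be the source string and let $W_t=\omega(X^t)$. The pairs $(X_t,W_t)$ are independent with law $\mu$. Hence
$$A_t=\sum_{i\le t}\Bigl(\log\frac1{p(X_i)}-|W_i|\Bigr)\qquad\text{and}\qquad B_t=\sum_{i\le t}\bigl(|W_i|-H\bigr)$$
are random walks with bounded steps of mean zero. Let $A^*$ and $B^*$ be the maxima of $|A_t|$ and $|B_t|$ over $0\le t\le n$. By Doob's inequality, both have expectation $O(\sqrt n)$.

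If $\tau<n$, then $\tau H+B_\tau\ge nH$. Therefore
$$\mathbb E[n-\tau]\le\mathbb EB^*/H=O(\sqrt n).\tag{3}$$

To bound $\nu$, condition on $G=(X^n,W^n)$, which determines $\tau$. A *competitor* is a string of length $\tau$, other than $X^\tau$, that is at least as probable as $X^\tau$ and has the same concatenation of labels.

Consider the competitors $X^is$ that first differ from $X^\tau$ at position $i+1$. Their labels after position $i$ are independent of $G$, and must concatenate to $y_i=W_{i+1}\cdots W_\tau$. Let $\pi(s)$ be the probability of this event. Lemma 1 gives $\sum_sp(s)\pi(s)\le2^{-|y_i|}$. A competitor has $p(s)\ge p(X_{i+1}\cdots X_\tau)$, so the conditional expected number of these competitors is at most
$$\frac{2^{-|y_i|}}{p(X_{i+1}\cdots X_\tau)}=2^{A_\tau-A_i}\le2^{2A^*}.$$
Summing over $0\le i<\tau$ gives $\mathbb E[\nu\mid G]\le(n+1)2^{2A^*}$. By Jensen's inequality,
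$$\mathbb E\log\nu\le\log(n+1)+2\,\mathbb EA^*=O(\sqrt n).\tag{4}$$
By (3) and (4), some fixed labeling satisfies $\mathbb E[(n-\tau)+\log\nu]=O(\sqrt n)$. Use this labeling.

Once $N+\ell$ bits have been emitted, step 2 ends no later than the next appearance of a fixed source string whose $\varphi$-encoding contains $\sigma$. This wait has expectation $O(1)$. Step 3 takes $O(1)$ expected bits for each message bit. A round therefore has at most $nH+O(\sqrt n)$ bits on average. Its expected number of symbols is finite and at least $n-O(\sqrt n)$.

The rounds are independent and identically distributed. By the renewal-reward theorem, $L$ is the ratio of these two expectations. ∎

**Lemma 3.** *If a code tree $\psi$ assigns distinct nonempty words to the symbols, then there is a prompt guard code with $\varphi'=\psi$.*

*Proof.* Choose distinct words $c(x)$ of a common length. Let $k$ exceed this length and every $|\psi(x)|$. Put $\varphi(x)=1^k0c(x)$ and $\sigma=1^k0$. Then (G1) holds, and every symbol is active. In a concatenation of $\varphi$-words, a zero preceded by $k$ ones cannot lie inside a word $c(x)$. Hence (G2) holds with $j=k$.

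The first occurrence of $\sigma$ ends at position $k+1$ in $\varphi(x)\varphi(y)$, and at position $|\psi(x)|+k+1$ in $\psi(x)\varphi(y)$. If one word in (G3) is a prefix of another, these positions agree. The two words then have the same form and the same length, so they are equal and come from the same pair $(x,y)$. ∎

We now construct balanced schemes. Sort a nonempty list $S$ by nonincreasing mass. Its *median* $a$ is the first item at which the partial sum reaches $P(S)/2$. Let $S_0$ and $S_1$ be the lists before and after $a$, with masses $l$ and $r$. Then
$$l,\ r\le P(S)/2,\qquad|l-r|\le a.\tag{5}$$
The *median tree* puts $a$ at the root and continues recursively with $S_0$ under $0$ and $S_1$ under $1$. Let $g(a)$ be the node of item $a$, and put $D(S)=\sum_aa\,|g(a)|$. Distinct items have distinct nodes.

**Lemma 4.** *If $d\ge0$ does not exceed the mass of any item of $S$, then $D(S)\ge\mathcal H(S+d)-2P(S)$.*

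*Proof.* Both sides vanish for the empty list. Otherwise, partition $S+d$ into $S_0+a$ and $S_1+d$. The median $a$ is no larger than any item of $S_0$, so the induction hypothesis applies to both parts. Using (1) and $D(S)=D(S_0)+D(S_1)+l+r$, we get
$$\begin{aligned}\mathcal H(S+d)&\le D(S_0)+2l+D(S_1)+2r+P(S)+d\\&=D(S)+2P(S)-a+d\\&\le D(S)+2P(S).\end{aligned}$$
This proves the lemma. ∎

**Proof of Theorem 4.** Let $g$ be the median tree of the source, with mean depth $D$. For a symbol $x$, let $l_x$ and $r_x$ be the masses of the two subtrees below $g(x)$. We define four schemes.

- In $\mu_0$, symbol $x$ puts mass $|l_x-r_x|$ on the child of $g(x)$ with the lighter subtree, and the rest on $g(x)$.
- In $\mu_1$, it puts $(p(x)-l_x+r_x)/2$ on $g(x)0$ and $(p(x)+l_x-r_x)/2$ on $g(x)1$.
- $\mu_2$ is obtained from $\mu_1$ by dividing the mass of $x$ on $g(x)1$ equally between $g(x)10$ and $g(x)11$.
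- $\mu_3$ is obtained from $\mu_2$ by dividing the mass of $x$ on $g(x)0$ equally between $g(x)00$ and $g(x)01$.

All masses are nonnegative by (5). In $\mu_0$ and $\mu_1$, the symbol at each node exactly offsets the difference between its two subtrees. Equal division preserves balance, so all four schemes are balanced.

Put $P_x=l_x+p(x)+r_x$ and $\theta_x=\max(l_x,r_x)\le P_x/2$. By the chain rule, $H$ is the sum over $x$ of the entropies $\mathcal H$ of the lists $(l_x,p(x),r_x)$. Hence, by (2),
$$H\ge\sum_xP_x\,h(\theta_x/P_x)\ge\sum_x2\theta_x=\operatorname{len}(\mu_0).$$
On the other hand, Lemma 4 gives $\operatorname{len}(\mu_3)=D+2\ge H$. So a convex combination $\mu$ of two consecutive schemes has length exactly $H$. Its words have the form $g(x)s$ with $s\in U$, where $U$ is one of
$$\{\lambda,0,1\},\qquad\{0,1,10,11\},\qquad\{0,00,01,10,11\}.$$

Define the trees $T_s(x)=s\,g(x)$ for $s\in U$. In each case $0\in U$, and Lemma 3 gives a prompt guard code $(\varphi,T_0)$. The trees $T_s$ and $\varphi$ number at most six.

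Apply Lemma 2, and modify encoding step 1 so that each suffix is emitted one step late. That is, if $\omega(x^t)=g(x_t)s_t$, emit $s_{t-1}g(x_t)$ at time $t$, with $s_0=0$. The tree $T_{s_{t-1}}$ is then determined before $x_t$ is read. The last suffix $s_\tau$ is not emitted, and is appended to the message using three bits. The quantities $\tau$, $y$ and $\nu$ keep their original definitions.

Step 1 still emits fewer than $N+\ell$ bits. From the message, the decoder finds the end of this output and restores $y$. Steps 2 and 3 use only $\varphi$ and $T_0$, and the state determines which. The proofs of Theorem 2 and Lemma 2 therefore apply, with $O(1)$ extra bits per round. Taking $n$ large proves the theorem. ∎

**Proof of Theorem 5.** Apply Theorem 2 and Lemma 2 to Example 1. With $g(a)=\lambda$ and $g(b)=1$, every word of the scheme and of the guard code has the form $g(x)s$ with $s\in\{\lambda,0,1\}$. At every step, keep $s$ in the state and emit it in front of the next $g(x)$, starting with $s=\lambda$. This encoder uses only the three stated trees and has the same average length. Its output and final state determine those of the original encoder, so it is lossless. ∎

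For Theorem 6, the scheme and the guard code together may use only three words per symbol. To allow an induction, we consider lists in which each item is declared to be a *2-item* or a *3-item*. A balanced scheme is *admissible* if it satisfies two conditions.

- Each 2-item has at most two words, and each 3-item has at most three.
- One word of each item with exactly three words can be *marked*, so that the marked words form a prefix code with Kraft sum less than 1.

The following *joining step* will be used twice. Suppose that $S$ consists of lists $S_0$ and $S_1$, of masses $l,r\le P(S)/2$, and one further item $a$. Then $|l-r|\le a$. Put $\theta=\max(l,r)$.

- **(J1)** Every $\Lambda\in[0,2\theta]$ is the length of a balanced scheme with at most two words per item. Indeed, add $a$ to the lighter list, so that both lists have mass at least $\theta$. Let one list put mass $\Lambda/2$ on $0$, let the other put mass $\Lambda/2$ on $1$, and put all remaining mass on $\lambda$.
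- **(J2)** Balanced schemes for $S_0$ and $S_1$, of lengths $\Lambda_0$ and $\Lambda_1$, give one for $S$ of length $2\theta+\Lambda_0+\Lambda_1$. Place them under $0$ and $1$, and let $a$ put $|l-r|$ on the one-bit word of the lighter side and the rest on $\lambda$.

**Lemma 5.** *Every $\Lambda\in[0,D(S)]$ is the length of a balanced scheme for $S$ with at most two words per item.*

*Proof.* Split $S$ at its median. Then $D(S)\le2\theta+D(S_0)+D(S_1)$. Use (J1) if $\Lambda\le2\theta$, and otherwise use (J2) and induction. ∎

**Lemma 6 (Pruning).** *Let $\mu$ be a balanced scheme with at most two words per item, and let $0\le\Lambda\le\operatorname{len}(\mu)$. There are a balanced scheme of length $\Lambda$ and a word $u$ with the following properties.*

1. *At most two items, called exceptional, have more words than in $\mu$, and each has just one more.*
2. *The exceptional items can be assigned distinct words of their own from $\{u0,u1\}$.*
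3. *If $u=\lambda$, at most one item has three words.*

*In particular, if every 2-item has only one word in $\mu$, the new scheme is admissible.*

*Proof.* If the length is positive, choose sibling words $u0$ and $u1$ of maximal length among those in use. By balance, they carry equal masses. Move these masses to $u$ at equal speeds, one item at a time on each side. The scheme stays balanced, and its length decreases continuously. Only the items currently being moved can have an extra word, so properties 1 and 2 hold throughout.

When both words have been emptied, no item has more words than before. Repeat until all mass is on $\lambda$. This takes finitely many stages, and the length passes through $\Lambda$.

Before the last stage, in which $u=\lambda$, arrange that at most one item uses both $0$ and $1$. This is possible because two such items can trade mass on $0$ for mass on $1$ until one of them loses a word. Property 3 follows. For the final assertion, mark the words given by property 2. Their Kraft sum, over the items with three words, is at most $1/2$. ∎

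Let $Q(S)$ be the total mass of the 2-items, and put
$$V(S)=\mathcal H(S)-2Q(S),\qquad V^+(S)=\max\{V(S),0\}.$$

**Lemma 7.** *Every $\Lambda\in[0,V^+(S)]$ is the length of an admissible scheme for $S$.*

*Proof.* We use induction on the number of 2-items plus twice the number of 3-items. For $\Lambda=0$, put all mass on $\lambda$. Otherwise $0<\Lambda\le V(S)$, and $S$ has at least two items. By homogeneity we may assume $P(S)=1$.

For a 3-item $a$, let $c_a=2^{-\lceil\log(1/a)\rceil}$. Thus $a/2<c_a\le a$ and $c_a\le1/2$. Let $\kappa$ be the sum of all the $c_a$.

To *convert* $a$ means to cut it into its *dyadic part* $c_a$ and a *remainder* $a-c_a$. The remainder, if positive, is declared a 2-item. After some items have been converted, let $C$ be the list of their dyadic parts, and let $S'$ be the list of everything else. By (2),
$$V(S)\le\mathcal H(C\cup S')-2Q(S').\tag{6}$$
If $P(C)$ is a power of two, a complete prefix code gives a balanced scheme for $C$ with one word per item and length $\mathcal H(C)$. We call it the *dyadic scheme*. A scheme for $C\cup S'$ gives one for $S$ by reuniting the two parts of each converted item.

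**Case 1: $Q(S)\ge1/2$.** List the 2-items by nonincreasing mass, followed by the 3-items. Let $a$ be the first item at which the partial sum reaches $1/2$. It is a 2-item. Let $S_0$ and $S_1$ be the lists before and after it, with masses $l,r\le1/2$, and put $\theta=\max(l,r)$. By Lemma 4 and (1),
$$\begin{aligned}2\theta+D(S_0)+V^+(S_1)&\ge(1-a)+\mathcal H(S_0+a)-2l+\mathcal H(S_1)-2Q(S_1)\\&\ge(1-a)+\mathcal H(S)-1-2\bigl(Q(S)-a\bigr)\\&\ge V(S).\end{aligned}$$
If $\Lambda\le2\theta$, use (J1). Otherwise use (J2), with Lemma 5 for $S_0$ and the induction hypothesis for $S_1$. The marks of $S_1$, placed under $1$, show admissibility.

**Case 2: $\kappa\ge1/2$.** Convert 3-items in order of nonincreasing $c_a$ until $P(C)=1/2$. The partial sums hit $1/2$ exactly, because the terms are nonincreasing powers of two and none exceeds $1/2$. By (1) and (6),
$$V(S)\le1+\mathcal H(C)+V(S').$$
Place the dyadic scheme under $0$.

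If $\Lambda\ge1+\mathcal H(C)$, induction gives an admissible scheme for $S'$ of length $\Lambda-1-\mathcal H(C)$. Place it under $1$. Each converted item has one word under $0$ and at most two under $1$. If it has three words, mark the one under $0$. Together with the marks of $S'$, these form a prefix code with Kraft sum less than 1.

If $\Lambda<1+\mathcal H(C)$, put all of $S'$ on the word $1$. This gives a balanced scheme for $S$ of length $1+\mathcal H(C)$, in which each 3-item has at most two words and each 2-item has one. Apply Lemma 6.

**Case 3: $Q(S)<1/2$ and $\kappa<1/2$.** The 3-items have total mass greater than $1/2$, so $\kappa>1/4$. Every $c_a$ is at most $1/4$, so every 3-item has mass less than $1/2$.

Convert items as in Case 2 until $P(C)=1/4$. The unconverted 3-items have total mass at most $2(\kappa-1/4)<1/2$. Since $P(S')=3/4$, it follows that $Q(S')>1/4$. We consider three ranges of $\Lambda$.

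*(a) $\Lambda\ge3/2+\mathcal H(C)$.* Sort the 2-items of $S'$ by nonincreasing mass. Let $b$ be the first at which the partial sum reaches $1/4$. Let $S_0$ consist of those before $b$, and let $S_1$ be the rest of $S'$, excluding $b$. Their masses satisfy $l<1/4$ and $r=3/4-l-b\le1/2$.

Apply (1) to the parts $C$, $S_0+b$ and $S_1$, with $k_i=2,2,1$. Together with (6) and Lemma 4, this gives
$$\begin{aligned}V(S)&\le\mathcal H(C)+\mathcal H(S_0+b)+V(S_1)+\tfrac12+r\\&\le\mathcal H(C)+D(S_0)+2l+V(S_1)+\tfrac12+r\\&\le\tfrac32+\mathcal H(C)+D(S_0)+V^+(S_1).\end{aligned}$$
We may therefore write $\Lambda=3/2+\mathcal H(C)+\Lambda_0+\Lambda_1$, with $\Lambda_0\in[0,D(S_0)]$ and $\Lambda_1\in[0,V^+(S_1)]$.

Place the dyadic scheme under $00$. Under $01$, place a scheme for $S_0$ of length $\Lambda_0$ from Lemma 5. Under $1$, place an admissible scheme for $S_1$ of length $\Lambda_1$, which exists by induction. Let $b$ put mass $1/4-l$ on $01$ and mass $1/2-r$ on $1$.

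Then $M(00)=M(01)=1/4$ and $M(1)=1/2$, so the scheme is balanced and has length $\Lambda$. Mark each converted item with three words at its word under $00$, and keep the marks of $S_1$. The scheme is admissible.

*(b) $3/2\le\Lambda<3/2+\mathcal H(C)$.* Use Lemma 6 to prune the dyadic scheme to length $\Lambda-3/2$, and place it under $00$. At most two dyadic parts are exceptional, and their remainders have total mass less than $1/4$.

Order $S'$ with these remainders last. Put the first $1/4$ of its mass on $01$ and the remaining $1/2$ on $1$. At most one item of $S'$ is split, and it is not one of those remainders. The scheme is balanced and has length $\Lambda$.

Every item of $S$ has at most three words. An item with three words is a converted item, and either its dyadic part is exceptional or its remainder is split. Mark the former at $00u0$ or $00u1$, as in Lemma 6, and the latter at $01$. The scheme is admissible.

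*(c) $\Lambda<3/2$.* Return to the unconverted list $S$. Lay its items consecutively along $[0,1)$, with the 3-items first in nonincreasing order. Assign the mass in $[0,\frac14)$, $[\frac14,\frac12)$ and $[\frac12,1)$ to the words $00$, $01$ and $1$, respectively. This scheme is balanced and has length $3/2$.

All 2-items lie in the last interval. An item meeting all three intervals would start before $1/4$ and have mass greater than $1/4$. By the ordering, it would be the first item. But the first item ends before $1/2$. Hence each 3-item has at most two words and each 2-item has one, and Lemma 6 applies. ∎

**Proof of Theorem 6.** Declare every source symbol a 3-item. Then $V=H$, and Lemma 7 gives an admissible scheme $\mu$ of length $H$. It remains to fit a guard code into the same three words per symbol.

Consider the tree formed by all prefixes of the words of $\mu$. By balance, every internal node has two children. Its leaves therefore form a complete prefix code, and each leaf is a word of some symbol.

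The marked words have Kraft sum less than 1, so some leaf $w^*$ neither is marked nor extends a marked word. Being a leaf, it is not a proper prefix of a marked word either. Let $x^*$ be a symbol having $w^*$ as a word. Since $H>0$, we have $k=|w^*|\ge1$.

Exchanging the two subtrees below a node preserves balance, lengths and prefix relations. We may thus assume that $w^*=1^k$. Every marked word then begins with $1^i0$ for some $i<k$.

If $x$ has three words, let $\varphi(x)$ be its marked word. For the other symbols, put $\varphi(x)=1^{2k}0c(x)$, where the $c(x)$ are distinct words of a common length. Put $\varphi'(x^*)=1^k$, and $\varphi'(x)=\varphi(x)$ for $x\ne x^*$. The scheme and these two trees together use at most three words for each symbol.

Property (G1) is clear. To check the other two, write
$$\varphi(x)=1^{i(x)}\,0\,v(x),\qquad\text{where }i(x)<k\text{ or }i(x)=2k.$$

For (G3), note that $x^*$ is the only active symbol. The initial run of ones in $1^k\varphi(y)$ has length in $[k,2k)\cup\{3k\}$. In $\varphi(x)\varphi(y)$ it has length in $[0,k)\cup\{2k\}$. In both, the run is followed by a zero. Together with (G1), this gives (G3).

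For (G2), choose $x_1$ to maximize $s=|v(x_1)|$, and choose $x_2$ to maximize $j=i(x_2)$. By exchanging subtrees at and below the node $1^{i(x_1)}0$, in all the words simultaneously, we may assume that $v(x_1)=1^s$. This changes neither $w^*$ nor any $i(x)$. Put $\sigma=1^{s+j}0$, which occurs in $\varphi(x_1)\varphi(x_2)$.

Consider any occurrence of $\sigma$ in a concatenation of $\varphi$-words. Its final zero cannot lie inside a word $v(x)$, where a zero is preceded by at most $s-1$ consecutive ones. It is therefore the first zero of some $\varphi(x)$. At most $s+i(x)$ consecutive ones precede that zero, so $i(x)=j$. This is (G2).

Theorem 2 and Lemma 2 now prove the first assertion. For the second, apply Lemma 3 with the prefix code $\varphi$ above in the role of $\psi$. This adds one word per symbol and gives a prompt guard code, so Theorem 2 gives bounded delay. ∎

## VI. Conclusion

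We separated the number of code trees from the number of encoder states, for memoryless sources with finite alphabets. With one or two trees, no number of states improves on the worst-case redundancies of Huffman and AIFV codes. Six fixed trees, selected from past symbols, approach the entropy of every such source. When the selection may also use the current symbol, three trees are necessary and sufficient.

Three questions remain open.

1. For selection from past symbols, we have shown only that the least $m$ with $\rho_m^{\rm tree}=0$ lies between 3 and 6. For binary sources it is 3.
2. We do not know whether three words per symbol always suffice under a bounded-delay requirement.
3. Our encoders have up to $2^{O(\varepsilon^{-2})}$ states. It would be useful to know whether a bounded number of trees is compatible with a number of states polynomial in $1/\varepsilon$.

## References

[1] D. A. Huffman, "A method for the construction of minimum-redundancy codes," *Proc. IRE*, vol. 40, 1952.

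[2] B. McMillan, "Two inequalities implied by unique decipherability," *IRE Trans. Inf. Theory*, vol. 2, 1956.

[3] H. Yamamoto, M. Tsuchihashi, and J. Honda, "Almost instantaneous fixed-to-variable length codes," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1507.08733.

[4] W. Hu, H. Yamamoto, and J. Honda, "Worst-case redundancy of optimal binary AIFV codes and their extended codes," *IEEE Trans. Inf. Theory*, vol. 63, 2017; arXiv:1607.07247.

[5] R. Fujita, K. Iwata, and H. Yamamoto, "On a redundancy of AIFV-$m$ codes for $m=3,5$," in *Proc. IEEE ISIT*, 2020.

[6] Y. Nakamura, D. Ueda, K. Iwata, and H. Yamamoto, "A counterexample to the conjecture that the maximum redundancy of the AIFV-$m$ codes is $1/m$ and an improvement," IEICE Tech. Rep. IT2020-73, 2021.

[7] K. Hashimoto and K. Iwata, "The optimality of AIFV codes in the class of 2-bit delay decodable codes," arXiv:2306.09671.

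[8] R. Sugiura, Y. Kamamoto, and T. Moriya, "General form of almost instantaneous fixed-to-variable-length codes," arXiv:2203.08437.

[9] K. Hashimoto and K. Iwata, "Reduction of sufficient number of code tables of $k$-bit delay decodable codes," arXiv:2409.13287.

[10] H. Yamamoto and K. Iwata, "Asymmetric encoding-decoding schemes for lossless data compression," arXiv:2601.10991.

[11] J. Ziv and A. Lempel, "Compression of individual sequences via variable-rate coding," *IEEE Trans. Inf. Theory*, vol. 24, 1978.

[12] N. Merhav, "Generalized forms of the Kraft inequality for finite-state encoders," arXiv:2601.16594.

[13] H. N. Jendal, Y. J. B. Kuhn, and J. L. Massey, "An information-theoretic treatment of homophonic substitution," in *Proc. EUROCRYPT*, 1989.

[14] P. Elias, "The efficient construction of an unbiased random sequence," *Ann. Math. Statist.*, vol. 43, 1972.

[15] B. J. Frey and G. E. Hinton, "Efficient stochastic source coding and an application to a Bayesian network source model," *Computer Journal*, vol. 40, 1997.

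[16] M. E. Hellman, "Convolutional source encoding," *IEEE Trans. Inf. Theory*, vol. 21, 1975.

[17] K. Mehlhorn, "Nearly optimal binary search trees," *Acta Informatica*, vol. 5, 1975.
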